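\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\et}{\eps_{\mathsf{Test}}}
\newcommand{\bt}{\beta_{\mathsf{Test}}}
\newcommand{\bbds}{\Pi^{\mathrm{BBDS}}}
\newcommand{\dll}{\Pi^{\mathrm{DLL}}}
\newcommand{\Base}{\mathcal{B}}

\title{One Order for Two Runs:\\
Short Proofs of Stability and Node Privacy for Time-Aware Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistics of a growing network are much easier to release with node-differential
privacy when all degrees are promised to be small. Jain, Smith, and Wagaman showed
how to dispense with the promise. They proved that two greedy projections are
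stable on streams with few high-degree vertices, and deduced a black-box
transformation from degree-restricted privacy to unconditional node privacy.

We give short, self-contained proofs of both results. For stability, we order the
vertices by the first moment they saturate in either of two neighboring executions.
Disagreements between the executions only move forward in this order. This settles
the two hardest bounds together and improves a constant. For the transformation,
we use a stopping rule whose probabilities telescope, and privacy follows from one
sum over the stopping time.
\end{abstract}

\section{Introduction}

In a social network, a person is a vertex together with all its edges.
Node-differential privacy requires that adding such a vertex barely change the
distribution of what is published. Under \emph{continual observation}
\cite{DNPR10,CSS11}, the network arrives over $T$ steps and the requirement applies
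to the whole sequence of answers. The first algorithms for this setting
\cite{SLMVC18,FHO21} are private only if every degree is at most a given bound $D$.

\paragraph{Background: Project and Test.}
Jain, Smith, and Wagaman \cite{JSW24}, henceforth JSW, removed this assumption.
They study online versions $\bbds_D$ and $\dll_D$ of the degree-capping projections
of \cite{BBDS13,DLL16}. Their \emph{stability theorem} (Theorem 3.3 there) says that
neighboring streams have nearby projections when at most $\ell$ vertices have degree
above $D$. Their \emph{transformation} (Theorem 4.1 there) runs a degree-restricted
algorithm on the projected stream, and stops when a private test finds that this
condition is close to failing.

\subsection{Our Results}

We reprove both theorems from the definitions.

\paragraph{Stability.}
Theorem~\ref{thm:stab} gives all six bounds of JSW for the same two projections,
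together with their tightness. In the node-to-edge bound for $\dll_D$, their
constant $2$ becomes $\sqrt2$. See Table~\ref{tab:stab}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|cc|cc|}
\hline
 & \multicolumn{2}{c|}{(a) $\bbds_D$} & \multicolumn{2}{c|}{(b) $\dll_D$}\\
 & upper & lower & upper & lower\\ \hline
1. edge-to-edge & $3$ & $3$ & $2\ell+1$ & $\ell+1$\\
2. node-to-edge & $D+\ell$ & $D+\ell-1$ & $D+\ell\sqrt{2k}$ & $D+\ell\sqrt{k}/6$\\
3. node-to-node & $2\ell+1$ & $2\ell-1$ & $2\ell+1$ & $\ell+1$\\ \hline
\end{tabular}
\caption{Worst-case stability when at most $\ell$ vertices have degree above $D$.
Here $k=\min\{D,\ell\}$.}
\label{tab:stab}
\end{table}

\paragraph{The Transformation.}
Theorem~\ref{thm:bb} has the accuracy and linear overhead of JSW's theorem, with the
same $\eps$ and a smaller $\delta$. It allows their degree slack $\ell$, and also
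one about four times smaller. Our algorithm differs from theirs only in when it
stops. Appendix~\ref{app:orig} shows that the proof also covers their stopping rule,
given the standard privacy guarantee of the sparse vector technique.

\subsection{Techniques}

\paragraph{One Order for Two Runs.}
The longest argument in JSW is the node-to-edge bound for $\dll_D$. They orient,
color, and label the edges on which two runs disagree. They then prune this graph,
prove that what remains is acyclic, bound its cuts, and account for the pruned
edges. This takes two auxiliary algorithms, three lemmas, and five claims. The
edge-to-edge bound has a separate proof.

We order the vertices by the first time they reach degree $D$ in \emph{either} run.
When the runs disagree on an edge, the two counters of its earlier endpoint move one
step closer together. It follows that the disagreements form paths which all
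increase in this one order (Lemma~\ref{lem:paths}). The edge-to-edge bound is then
immediate, and the node-to-edge bound is an application of Cauchy--Schwarz.

The ideas of orienting by saturation, comparing in-degree with out-degree, and
measuring edge lengths along an order are due to JSW. Our observation is that their
orientation comes from a single order on the vertices. It is therefore acyclic from
the start, and no colors, pruning, or cuts are needed. For tightness, one layered
graph gives all three lower bounds for $\dll_D$. The remaining bounds were already
easy, and we give condensed forms of the arguments and examples of
\cite{BBDS13,JSW24}.

\paragraph{A Telescoping Test.}
JSW compute the distance to an unsafe graph, monitor it with Laplace noise, and
prove an online form of Propose-Test-Release \cite{DL09} through two hypothetical
algorithms. We monitor a shifted $h$-index of the degrees, using a stopping time
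whose law is explicit. Summing over its values replaces the hypothetical algorithms,
and no tail bounds are needed.

\subsection{Related Work}

Day, Li, and Lyu \cite{DLL16} showed that adding a vertex changes their projection
along at most $D$ alternating paths. Aden-Ali et al.\ \cite{ASSSU26} use the fact that
the \emph{edges} of each such path appear in scan order. The square root in
Table~\ref{tab:stab} comes from a different property, namely that all paths respect
one order on the \emph{vertices}. Hu, Ding, and Dong \cite{HDD25} independently
obtained the node-to-edge bound for $\bbds_D$ on static graphs. We know of no earlier
proof of the node-to-edge bound for $\dll_D$ other than JSW's.

Aden-Ali et al.\ also construct a randomized projection that is node-stable in
distribution on all graphs, and note that it can be adapted to streams. It never
abstains and avoids the factor $2\ell+1$. Its analysis uses a sparse vector instance
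at every vertex and a concurrent composition theorem, and its degree slack grows as
$1/\eps^2$ rather than $1/\eps$.

Neither ingredient of our test is new. In distribution, the stopping rule is the
sparse vector technique \cite{DNRRV09} with Gumbel noise, a variant used in
\cite{CNN22}. Durfee \cite{Dur23} gave its output probabilities in closed form and
described it as an iterated exponential mechanism. Eppstein and Spiro \cite{ES12}
studied the $h$-index of a graph and maintained it in constant time per update. We
prove the few facts we need about both.

\subsection{Organization}

Section~\ref{sec:prelim} fixes definitions. Section~\ref{sec:stab} proves stability
and Section~\ref{sec:bb} derives the transformation. The appendices treat JSW's
stopping rule and the lower bounds.

\section{Preliminaries}\label{sec:prelim}

The model is that of JSW. Throughout, $D,T\ge1$ and $\ell\ge0$ are integers.

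\begin{definition}[Streams]
A \emph{graph stream} $S$ is a finite simple graph whose vertices and edges have
arrival times in $[T]$, with no edge arriving before its endpoints. The prefix
$S_{[t]}$ consists of everything that arrives by time $t$. A stream is
\emph{$(D,\ell)$-bounded} if at most $\ell$ of its vertices have degree above $D$,
and \emph{$D$-bounded} if none does.
\end{definition}

\begin{definition}[Neighbors and distances]
Deleting a vertex with its edges turns a stream into a \emph{node neighbor}.
Deleting one edge, or one vertex of degree at most $1$ with its edge, turns it into
an \emph{edge neighbor}. Other arrival times stay fixed, and both relations are
symmetric. The \emph{node distance} and \emph{edge distance} count the steps in a
shortest chain of neighbors of that type.
\end{definition}

\begin{definition}[Privacy \cite{DMNS06,DNPR10,CSS11}]
Let $\mathcal M$ be an online algorithm, so that its $t$-th answer depends only on
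$S_{[t]}$ and its coins. It is \emph{$(\eps,\delta)$-node-DP} if
\[
\Pr[\mathcal M(S)\in E]\le e^{\eps}\Pr[\mathcal M(S')\in E]+\delta
\]
for all node neighbors $S,S'$ and all events $E$ on the sequence of answers.
\emph{Edge-DP} is defined with edge neighbors. The \emph{$D$-restricted} versions
require the inequality only when both streams are $D$-bounded.
\end{definition}

Applying the inequality along a chain of at most $K$ steps gives it with parameters
$(K\eps,\,Ke^{K\eps}\delta)$. This is \emph{group privacy}. For a $D$-restricted
algorithm, every stream in the chain must be $D$-bounded.

\section{Stability of Time-Aware Projections}\label{sec:stab}

\begin{algo}[The projections $\bbds_D$ and $\dll_D$ of JSW]\label{alg:proj}
Keep every vertex and give it a counter, initially $0$. Scan the edges by arrival
time, breaking ties by a fixed order on pairs of vertex names (say, lexicographic).
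Keep an edge if and only if the counters of both endpoints are below $D$. Then
increment these two counters: always for $\bbds_D$, and only if the edge was kept for
$\dll_D$. Whatever is kept retains its arrival time.
\end{algo}

Both projections are online, produce $D$-bounded streams, and leave $D$-bounded
prefixes unchanged.

\begin{theorem}[Stability]\label{thm:stab}
Let $\Pi$ be (a) $\bbds_D$ or (b) $\dll_D$, and let $k=\min\{D,\ell\}$. Except in item
1(a), assume that $S_{[t]}$ and $S'_{[t]}$ are $(D,\ell)$-bounded. Then
$\Pi(S)_{[t]}$ and $\Pi(S')_{[t]}$ satisfy the following.
\begin{enumerate}
\item \textbf{(Edge-to-edge.)} If $S,S'$ are edge neighbors, the edge distance is at
most (a) $3$, (b) $2\ell+1$.
\item \textbf{(Node-to-edge.)} If $S,S'$ are node neighbors, the edge distance is at
most (a) $D+\ell$, (b) $D+\ell\sqrt{2k}$.
\item \textbf{(Node-to-node.)} If $S,S'$ are node neighbors, the node distance is at
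most $2\ell+1$ in both cases.
\end{enumerate}
Each bound is witnessed by a chain of $D$-bounded streams. For all $D$ and $\ell$, the
worst-case distances are at least the lower bounds in Table~\ref{tab:stab}.
\end{theorem}

We prove the upper bounds here and the lower bounds in Appendix~\ref{app:tight}.

\paragraph{Notation.}
If the two prefixes are equal, there is nothing to prove. Otherwise they are
neighbors $G\subset G'$, with projections $P$ and $P'$. The extra vertex of $G'$, if
any, is $v^+$. Edges of $G$ are \emph{old}, and the other edges of $G'$ are
\emph{new}. Each vertex of $G$ meets at most one new edge. Define
\begin{align*}
H&=\text{the set of vertices of $G$ whose degree in $G'$ exceeds $D$},\\
\Delta&=\text{the set of old edges that lie in exactly one of $P,P'$},\\
a&=\text{the number of new edges in $P'$}.
\end{align*}
Then $a\le1$ for edge neighbors and $a\le D$ for node neighbors. The boundedness
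assumption gives $|H|\le\ell$.

To pass from $P'$ to $P$, delete the new edges, removing $v^+$ with the last of them
(or alone, if $a=0$). Then delete the edges of $\Delta$ in $P'$, and finally insert
those in $P$. Every stream on the way is contained in $P'$ or in $P$, so it is
$D$-bounded. This chain shows that
\begin{equation}\label{eq:edge}
d_{\mathrm{edge}}(P,P')\le\max\{1,a\}+|\Delta|.
\end{equation}

\subsection{Proof of Node-to-Node Stability for Both Projections}

An edge is rejected only if one of its endpoints has $D$ earlier edges. So every
edge of $\Delta$ meets $H$, and $P'-v^+-H=P-H$. Delete $v^+$ and the vertices of $H$
from $P'$. Then reinsert the vertices of $H$ one at a time, each with its edges in $P$
to the vertices already present. This takes at most $2\ell+1$ steps, and again every
stream is contained in $P'$ or in $P$. This proves item 3. \qed

\subsection{Proof of the Edge-Distance Bounds for $\bbds_D$}

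List the edges at each vertex in scan order. An edge is kept exactly when it is among
the first $D$ in the lists of both endpoints. From $G$ to $G'$, the position of an old
edge in a list grows by $0$ or $1$. Hence each edge of $\Delta$ moves from position $D$
to position $D+1$ at some endpoint. That endpoint determines the edge, lies in $H$, and
meets a new edge. So $|\Delta|\le2$ for edge neighbors and $|\Delta|\le\ell$ for node
neighbors. Now \eqref{eq:edge} gives items 1(a) and 2(a). \qed

\subsection{Proof of the Edge-Distance Bounds for $\dll_D$}

Let $A$ be the set of vertices of $G$ that meet a new edge of $P'$.

\begin{lemma}[Increasing paths]\label{lem:paths}
For $\dll_D$, there is a linear order on the vertices of $G$ such that $\Delta$ splits
into edge-disjoint increasing paths, one starting at each vertex of $A$. A path may
have no edges. Every vertex of a path, except possibly the last, lies in $H$.
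\end{lemma}

\begin{proof}
Scan the edges of $G'$ and run the projection on $G$ and $G'$ side by side, with the
run on $G$ skipping new edges. A vertex is \emph{saturated} in a run once its counter
there equals $D$. Order the vertices of $G$ by the first moment they are saturated in
at least one run. Break ties arbitrarily, and put last the vertices that never
saturate. Direct each edge of $\Delta$ from its earlier endpoint to its later one.
Define the \emph{gap} of a vertex to be the absolute difference of its two counters.

Consider the moment just before an edge $u\to v$ of $\Delta$ is scanned. One run
rejects the edge, so $u$ or $v$ is already saturated in some run. Since $u$ is the
earlier vertex, $u$ is. But $u$ is not saturated in the run that keeps the edge. The
edge therefore increments the smaller counter of $u$ and \emph{lowers its gap by one}.
Also $u\in H$, because $u$ has at least $D$ edges before this one.

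The gap of a vertex $u$ starts at $0$ and is never negative. Each edge of $\Delta$
leaving $u$ lowers it by one. An edge of $\Delta$ entering $u$, or a kept new edge at
$u$, raises it by at most one. No other edge changes it. Hence
\[
\operatorname{outdeg}_\Delta(u)\le\operatorname{indeg}_\Delta(u)+\mathbf 1[u\in A].
\]
Start a path at each vertex of $A$ and visit the vertices in order. When we reach $u$,
exactly $\operatorname{indeg}_\Delta(u)+\mathbf 1[u\in A]$ paths end there. So each
edge leaving $u$ can extend a different one.
\end{proof}

\begin{proof}[Proof of item 1(b)]
There are $|A|\le2$ paths, each with at most $|H|\le\ell$ edges. By \eqref{eq:edge},
the distance is at most $2\ell+1$.
\end{proof}

\begin{proof}[Proof of item 2(b)]
Here $|A|=a\le D$. If $a=0$, then $\Delta$ is empty and \eqref{eq:edge} gives $1\le D$.
Otherwise, prepend to each path its new edge from $v^+$. By \eqref{eq:edge}, it
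suffices to count the $a+|\Delta|$ edges of these extended paths.

Only the last edge of a path can end outside $H$, so at most $D$ edges do. Discard
them. At most $|A\cap H|\le k$ paths still have an edge. Number $v^+$ as $0$ and the
vertices of $H$ as $1,\dots,|H|$ in order, and give the edge $i\to j$ length $j-i$.
Each path is increasing, so its lengths sum to at most $\ell$. If $x_j$ edges end at
$j$, their lengths are distinct positive integers, and so sum to at least $x_j^2/2$.
Therefore $\sum_jx_j^2\le2k\ell$. By Cauchy--Schwarz, the number of remaining edges is
\[
\sum_{j=1}^{|H|}x_j\le\sqrt{\ell\cdot2k\ell}=\ell\sqrt{2k}.\qedhere
\]
\end{proof}

\section{From Restricted Privacy to Unconditional Node Privacy}\label{sec:bb}

Running times below charge unit cost for real arithmetic, sampling, and dictionary
operations, and assume that each step's edges are presented in scan order.

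\begin{theorem}[Black-box transformation]\label{thm:bb}
Let $\et>0$ and $\beta,\bt\in(0,1]$. Fix any integer
$\ell\ge\frac{2}{\et}\ln\frac{T}{\beta\bt}$ and put $D'=D+\ell$. Let $\Base$ be an online
algorithm that is either
\begin{itemize}
\item $D'$-restricted $(\eps',\delta')$-edge-DP, in which case put $K=D'+\ell$; or
\item $D'$-restricted $(\eps',\delta')$-node-DP, in which case put $K=2\ell+1$.
\end{itemize}
Then Algorithm~\ref{alg:bb} has the following properties.
\begin{enumerate}
\item \textbf{(Privacy.)} On all streams, it is $(\eps,\delta)$-node-DP with
\[
\eps=\et+K\eps',\qquad\delta=\bt+Ke^{K\eps'}\delta'.
\]
\item \textbf{(Accuracy.)} If $S_{[t]}$ is $D$-bounded, then with probability at least
$1-\beta$ its first $t$ answers are those of $\Base$ on $S$.
\item \textbf{(Time and space.)} If $n$ vertices and $m$ edges arrive by time $t$, it uses
$O(n+m+t)$ time and $O(n)$ space beyond what $\Base$ uses.
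\end{enumerate}
\end{theorem}

JSW take $\ell=\lceil\frac{8}{\et}\ln\frac{T}{\beta\bt}\rceil$, and their $\delta$ has
$(1+e^{\et})e^{\eps}\bt$ in place of $\bt$.

To meet a target $(\eps,\delta)\in(0,1]^2$ with $T\ge2$, take $\et=\eps/2$,
$\bt=\delta/30$, $\eps'=\eps/(2K)$, and $\delta'=\delta/(4K)$. With the smallest allowed
$\ell$, or with JSW's, we get $K=\Theta\big(D+\frac1\eps\log\frac{T}{\beta\delta}\big)$ in
the edge case and $K=\Theta\big(\frac1\eps\log\frac{T}{\beta\delta}\big)$ in the node
case. These are the parameters of JSW, so their error bounds for specific graph
statistics carry over.

\subsection{A Score for Unsafe Graphs}

For a graph $G$, let
\[
h(G)=\min\{j\in\mathbb Z_{\ge0}: G\text{ is $(D+j,\,j)$-bounded}\}.
\]
The condition weakens as $j$ grows. So $h(G)=0$ means that $G$ is $D$-bounded, and
$h(G)\le\ell$ means that $G$ is $(D',\ell)$-bounded. Subgraphs inherit the condition,
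so $h$ never decreases as a graph grows.

\begin{lemma}[Sensitivity]\label{lem:h}
If $G'$ is $G$ with one more vertex $v^+$ and its edges, then $h(G)\le h(G')\le h(G)+1$.
\end{lemma}

\begin{proof}
Only the second inequality remains. Let $j=h(G)$. A vertex of degree above $D+j+1$ in
$G'$ is $v^+$ or has degree above $D+j$ in $G$. There are at most $j+1$ such vertices.
\end{proof}

\subsection{The Stopping Rule}

For a stream $S$ and $t\in[T]$, define
\[
h_t=h(S_{[t]}),\qquad w_t=e^{\et h_t/2},\qquad W_0=T/\beta,\qquad W_t=W_{t-1}+w_t.
\]

\begin{algo}[The transformation $\mathcal M$]\label{alg:bb}
At step $t$, stop with probability $w_t/W_t$, using fresh coins. After stopping, output
$\bot$ at this and all later steps. Otherwise, pass step $t$ of $\bbds_{D'}(S)$ to
$\Base$ and output its answer.
\end{algo}

Let $N\in\{0,\dots,T\}$ be the number of answers released before stopping.

\begin{lemma}[Law of the stopping time]\label{lem:stop}
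We have $\Pr[N\ge t]=W_0/W_t$. Moreover, $\Pr[N=t]$ changes by a factor of at most
$e^{\et}$ between node neighbors.
\end{lemma}

\begin{proof}
Once reached, step $s$ is survived with probability $W_{s-1}/W_s$, and the product
telescopes. Thus
\[
\Pr[N=t]=\frac{W_0\,w_{t+1}}{W_t\,W_{t+1}}\quad(t<T),\qquad\Pr[N=T]=\frac{W_0}{W_T}.
\]
By Lemma~\ref{lem:h}, adding a vertex multiplies each $w_s$, and hence each $W_s$, by a
factor in $[1,e^{\et/2}]$. It leaves $W_0$ fixed. So each of these probabilities is
multiplied by a factor in $[e^{-\et},e^{\et/2}]$.
\end{proof}

\subsection{Privacy, Accuracy, and Efficiency of Algorithm~\ref{alg:bb}}

\begin{proof}[Proof of Theorem~\ref{thm:bb}]
\textbf{(Privacy.)} Let $S,S'$ be node neighbors, in either order, and fix an event $E$.
Let $Y$ be the full sequence of answers of $\Base$ on $\bbds_{D'}(S)$. It is independent
of $N$, and $\mathcal M(S)=(Y_1,\dots,Y_N,\bot,\dots,\bot)$. Put
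\[
p_t=\Pr[N=t],\qquad q_t=\Pr[(Y_1,\dots,Y_t,\bot,\dots,\bot)\in E],
\]
and define $p'_t,q'_t$ likewise for $S'$.

Call $t$ \emph{good} if $t=0$ or $h_t<\ell$. If $t^*$ is the first time that is not good,
then Lemma~\ref{lem:stop} gives
\[
\Pr[N\text{ is not good}]\le W_0/W_{t^*}\le(T/\beta)\,e^{-\et\ell/2}\le\bt.
\]
If there is no such time, this probability is $0$.

For good $t\ge1$, both $S_{[t]}$ and $S'_{[t]}$ are $(D',\ell)$-bounded, by
Lemma~\ref{lem:h}. By item 2(a) or item 3 of Theorem~\ref{thm:stab}, their projections
are joined by a chain of $D'$-bounded streams with at most $K$ steps of the relevant
type. Pad these streams to length $T$ with empty steps, which does not affect the first
$t$ answers of $\Base$. Group privacy gives $q_t\le e^{K\eps'}q'_t+Ke^{K\eps'}\delta'$.
This also holds for $t=0$, where $q_0=q'_0$. Since $p_t\le e^{\et}p'_t$,
\begin{equation}\label{eq:sum}
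\Pr[\mathcal M(S)\in E]\le\bt+\sum_{t\text{ good}}p_tq_t
\le\bt+Ke^{K\eps'}\delta'+e^{\et+K\eps'}\sum_{t=0}^Tp'_tq'_t.
\end{equation}
The last sum equals $\Pr[\mathcal M(S')\in E]$.

\textbf{(Accuracy.)} On a $D$-bounded prefix, the projection changes nothing and
$w_1=\dots=w_t=1$. Hence $\Pr[N\ge t]=W_0/(W_0+t)\ge1/(1+\beta)\ge1-\beta$.

\textbf{(Time and space.)} The projection needs only the degrees. Store also the number
$c_i$ of vertices of degree at least $i$, for $1\le i\le n$, and read $c_i$ as $0$ for
$i>n$. Raising a degree by one increments a single $c_i$. To get $h_t$, start from the
previous value $j$ (initially $0$) and increment $j$ while $c_{D+j+1}>j$. There are at
most $n$ increments in total, since $h_t\le n$.
\end{proof}

\appendix

\section{The Original Stopping Rule}\label{app:orig}

Nothing above depends on this appendix. It shows that the same proof gives JSW's
Theorem 4.1 for their own algorithm.

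Let $\ell=\lceil\frac{8}{\et}\ln\frac{T}{\beta\bt}\rceil$. Let $d_t$ be the node distance
from the graph of $S_{[t]}$ to the set of graphs with at least $\ell$ vertices of degree
above $D'$. JSW stop at the first $t$ with
\[
Z_t-Z\ge d_t-\tfrac{8}{\et}\ln\tfrac1{\bt},
\]
where $Z\sim\mathrm{Lap}(2/\et)$ and the $Z_t\sim\mathrm{Lap}(4/\et)$ are independent.
For any statistics $d_t$ of sensitivity $1$, such a stopping time is $(\et,0)$-DP
\cite[Theorem 3.23]{DR14}. This applies because $d_t$ is a distance to a fixed set.
Also, $Z_t-Z$ is symmetric, and a union bound gives $\Pr[Z_t-Z\ge x]\le e^{-\et x/8}$
for $x\ge0$.

\textbf{(Privacy.)} Call $t$ good if $t=0$ or $d_t>0$ for both streams. At good times
both prefixes are $(D',\ell)$-bounded. The first time that is not good is survived with
probability at most $\bt$ on one stream, and hence at most $e^{\et}\bt$ on either. So
\eqref{eq:sum} holds with $e^{\et}\bt$ in place of $\bt$, which is within JSW's bound.

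\textbf{(Accuracy.)} On a $D$-bounded prefix $d_t\ge\ell$, since after fewer than $\ell$
node steps only inserted vertices can have degree above $D'$. So the stopping condition
holds with probability at most $\beta/T$ at each step.

\textbf{(Time and space.)} As JSW observe, deletions never help, and an inserted vertex
may as well be joined to all others. So $d_t$ is the least $j\ge0$ with
$c_{D'+1-j}+j\cdot\mathbf 1[n+j-1>D']\ge\ell$, where $c_i=n$ for $i\le0$. Each arriving
vertex or edge changes this value by at most $2$, so an update takes constant time.

\section{Tightness of Theorem~\ref{thm:stab}}\label{app:tight}

We use the notation of Section~\ref{sec:stab}. The edge distance is at least the number
of edges on which $P$ and $P'$ differ. For node neighbors, if $\Delta$ contains $s$
disjoint edges, then the node distance is at least $2s+1$. Indeed, $v^+$ must be removed,
and each of these edges needs an endpoint deleted and reinserted. Every scan order below
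is lexicographic for suitable vertex names, so $T=1$ suffices.

If $\ell=0$, the projections are the identity. A single new edge, or a new vertex of degree
$D$, then gives the entries that depend on $\ell$. So assume $\ell\ge1$.

\paragraph{Examples for $\bbds_D$ (from JSW).}
For 1(a), take two disjoint $D$-stars and join their centers by a new edge that is scanned
first. The projection gains this edge and loses one from each star.

For 2(a) and 3(a), let $G$ consist of $D$ isolated vertices and $\ell-1$ disjoint $D$-stars.
Join $v^+$ to the isolated vertices and then to the centers, and scan these edges first, in
that order. Only $v^+$ and the centers can have degree above $D$. The projection gains $D$
edges and loses $\ell-1$ disjoint ones. This gives edge distance at least $D+\ell-1$ and
node distance at least $2\ell-1$.

\paragraph{One Example for $\dll_D$.}
Fix integers $r\ge1$ and $p$ with $r^2\le k$ and $0\le p\le D-r^2$. Put
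$b=1+\lfloor(\ell-r^2)/r\rfloor$. Take layers $L_0,\dots,L_{b+1}$, where $L_0=\{v^+\}$,
$|L_1|=r^2$, and every later layer has $r$ vertices. Join $L_i$ to $L_{i+1}$ by a block
$B_i$ of $r^2$ edges. The block $B_1$ consists of $r$ disjoint $r$-stars with centers in
$L_2$, and every other block is complete bipartite.

For $1\le i\le b$, a vertex of $L_i$ has the same number $c$ of edges in $B_{i-1}$ as in
$B_i$, namely $c=1$ if $i=1$ and $c=r$ otherwise. Attach $D-c$ leaves to it, and attach $p$
leaves to $v^+$. This is $G'$, and $G=G'-v^+$. Only the $r^2+(b-1)r\le\ell$ vertices of
$L_1,\dots,L_b$ have degree above $D$. Scan the leaf edges first, then $B_0,B_1,\dots,B_b$.

All leaf edges are kept, and the run on $G'$ keeps $B_0$. When the scan reaches $B_i$ with
$i\ge1$, the layer $L_{i+1}$ has room for all of it. The layer $L_i$ is saturated if all of
$B_{i-1}$ was kept, and has room for all of $B_i$ if none of $B_{i-1}$ was kept. So $P'$
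contains exactly the even blocks and $P$ exactly the odd ones. They differ in $p+(b+1)r^2$
edges.

For 1(b) and 3(b), take $r=1$ and $p=0$, so that $b=\ell$. Since $v^+$ has degree $1$, the
inputs are both edge and node neighbors. The projections differ in $\ell+1$ edges, and
$\Delta$ is a path containing $\lceil\ell/2\rceil$ disjoint edges. Both distances are at
least $\ell+1$.

For 2(b), take $r=\max\{1,\lfloor\sqrt{k/2}\rfloor\}$ and $p=D-r^2$. Then $br\ge\ell/2$:
if $r=1$ then $b=\ell$, and otherwise $br>\ell-r^2\ge\ell/2$. Also $r\ge\frac12\sqrt{k/2}$.
The edge distance is therefore at least $D+br^2\ge D+\ell\sqrt k/6$. \qed

\end{document}
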